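\documentclass[onecolumn,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\def\sgn{\mathrm{sgn}}
\def\supp{\mathrm{supp}\,}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\av#1{\langle #1\rangle}

\begin{document}

\title{Naive mean field restoration from an infinite range parity check code:\\
exact threshold and critical exponent of the ground state}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the restoration of a binary image from an infinite range two-body
parity check code, sent through a Gaussian channel with signal-to-noise
ratio $\lambda$. The decoder is a ground state of the naive mean field
(analog) model with a flat prior. The raw code is absent or has vanishing
weight. At gains above $1/2$ this model is a spin glass, and the replica
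symmetric theory fails. We prove that, at every such gain and for every
bounded, odd, nondecreasing output function that is concave on the positive
axis, the ground state is correlated with the image if and only if
$\lambda>1$. This is the threshold of the exact Bayesian inference. The
approximation changes the critical exponent instead: the overlap is of order
$(\lambda-1)^{3/4}$, whereas the order $(\lambda-1)^{1/2}$ is attainable.
The proof combines the Parisi formula with a new inequality for tilted
Gaussian measures. We do not treat the convergence of the mean field
iteration.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the accuracy of deterministic approximations in Bayesian
image restoration. Given the corrupted data, one may output the most probable
image (the MAP inference) \cite{Geman}, or the most probable value of each
pixel (the MPM inference). The second rule minimizes the expected number of
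wrong pixels, but it requires thermal averages. Nishimori and Wong analyzed
both rules in a model in which a parity check code is sent together with the
pixels \cite{NW}.

Shouno, Wada and Okada replaced the thermal averages in that model by a
solution of the naive mean field equation (NMFE) \cite{SWO}. This is the
equation of a network of analog units \cite{Hopfield,BSY}. They asked how much
restoration ability is lost, and answered within the replica symmetric
ansatz. They found that the analog model falls behind when a noisy parity
check code is given a large weight. They left the role of the output function
as a future problem.

When the parity check code dominates, the task is also known as
$\mathbb{Z}_2$ synchronization. Restoration is then possible exactly when the
signal-to-noise ratio $\lambda$ exceeds $1$ \cite{DAM}. The rigorous results
on the NMFE closest to ours are negative. It has spurious nonzero solutions
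for $1/2<\lambda<1$ \cite{GJM}, and for large $\lambda$ none of its solutions
is the posterior mean \cite{FMM}. Near $\lambda=1$ the signal has to compete
with a spin glass phase of the analog model. It is therefore not clear that
the approximation keeps the threshold. The replica symmetric equations
predict that it does not.

For Ising spins, Toulouse predicted that replica symmetry breaking places the
ferromagnetic boundary at $\lambda=1$ at all low temperatures
\cite{Toulouse}. See \cite{JMR} for the corresponding prediction on the MAP
inference. Parisi and Toulouse predicted a singular term $h^{10/3}$ in the
free energy in a weak field $h$ \cite{PaT}. On the rigorous side, the
ferromagnetic model was reduced to the model in a field in \cite{Chen}.
Infinite-step replica symmetry breaking for Ising spins is treated in
\cite{ACZ,Zhou,Lopatto}, and vertical ferromagnetic boundaries in \cite{Pei}.
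We claim no priority for the location of the threshold for Ising spins.

In this study, we determine the threshold for analog units. We take a flat
prior and a vanishing weight for the raw code, and we decode by a ground
state. The output function may be any bounded, odd, nondecreasing function
that is concave on the positive axis. If its slope at the origin exceeds
$1/2$, the threshold is exactly $\lambda=1$, and the overlap just above it is
of order $(\lambda-1)^{3/4}$. To our knowledge, the threshold is new for
analog units, and the exponent had not been proved even for the MAP inference.

In \S\ref{sec:model}, we formulate the problem and analyze the analog spin
glass in a weak field by the Parisi formula. The main new tool is
Lemma~\ref{lem:key}, which uses only the concavity of the output function.
In \S\ref{sec:results}, we deduce the threshold and the exponent, and compare
them with the replica symmetric theory.

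\section{Model and Analysis}
\label{sec:model}

\subsection{Formulation of the restoration problem}

The original image is an arbitrary $\xi\in\{-1,+1\}^N$. The receiver observes
the symmetric matrix with zero diagonal and entries
\begin{equation}
 J_{ij}=\frac{\lambda}{N}\xi_i\xi_j+W_{ij}\qquad(i<j),
\end{equation}
where $\lambda\ge0$ and the $W_{ij}$ are independent $N(0,1/N)$ variables.
In the notation of \cite{SWO}, $J=1$ and $J_0=\lambda$. We measure an output
$s\in[-1,1]^N$ by the overlaps
\begin{equation}
 R(s)=\frac1N\sum_i\xi_is_i,\qquad M_o(s)=\frac1N\sum_i\xi_i\,\sgn(s_i).
\end{equation}
Only their absolute values matter, since $\xi$ and $-\xi$ give the same code.
For random quantities, $o(1)$ means convergence to zero in probability as
$N\to\infty$.

The largest eigenvalue of $J$ converges in probability to
\begin{equation}
 \Lambda(\lambda)=2\quad(\lambda\le1),\qquad
 \Lambda(\lambda)=\lambda+1/\lambda\quad(\lambda>1).
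\end{equation}
For $\lambda>1$, the squared cosine between its eigenvector and $\xi$
converges to $1-\lambda^{-2}$ \cite{BGN}. A diagonal matrix of norm $o(1)$
can be added to $J$ so that its law is invariant under rotations fixing
$\xi$. The part of the eigenvector orthogonal to $\xi$ then has a uniformly
random direction.

\subsection{Naive mean field approximation}

An {\it output function} is an odd nondecreasing function $g$ that is concave
on $(0,\infty)$ and has $g(\infty)=1$. Its {\it gain} is
$\beta=\lim_{x\downarrow0}g(x)/x\in(0,\infty]$. Put
\begin{equation}
 v(s)=\sup_x\Bigl(sx-\int_0^xg\Bigr),\qquad
 \mathcal{E}(s)=\frac1N\Bigl[\sum_{i<j}J_{ij}s_is_j-\sum_iv(s_i)\Bigr].
\end{equation}
A {\it ground state} is a maximizer of $\mathcal{E}$ on $[-1,1]^N$. If $g$ is
continuous, it solves
\begin{equation}
 s_i=g\Bigl(\sum_jJ_{ij}s_j\Bigr).
\end{equation}
The choice $g(x)=\tanh(\beta x)$ gives the NMFE of \cite{SWO} without the
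prior and raw code terms. Its Bayesian gain is $\beta=\lambda$. The choice
$g=\sgn$ gives $v=0$, which is the MAP inference.

The function $v$ is even and convex, with $v(0)=v'(0)=0$. Its derivative is
the generalized inverse of $g$, so $v'$ is convex on $[0,1)$. Moreover,
\begin{equation}
 v(s)\ge\frac{s^2}{2\beta},\qquad \lim_{s\to0}\frac{v(s)}{s^2}=\frac1{2\beta}.
 \label{eq:v}
\end{equation}

We call a random $s=s^N$ an {\it approximate ground state} if
$\mathcal{E}(s)\ge\max\mathcal{E}-o(1)$. This covers a raw code of vanishing
weight. Indeed, a term $\kappa_NN^{-1}\sum_i\tau_is_i$, with Gaussian noisy
pixels $\tau_i$ and $\kappa_N\to0$, changes $\mathcal{E}$ by $o(1)$ uniformly
in $s$.

By the gauge transformation $s_i\to\xi_is_i$ we may assume $\xi\equiv1$. Then
\begin{equation}
 \mathcal{E}(s)=\mathcal{E}_0(s)+\frac\lambda2R(s)^2+O(1/N),
 \label{eq:split}
\end{equation}
where $\mathcal{E}_0$ is $\mathcal{E}$ with $W$ in place of $J$. We study
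$\mathcal{E}_0$ in a uniform field $h$, with an auxiliary inverse temperature
$M$:
\begin{equation}
 F(h)=\lim_N\max_s\,[\mathcal{E}_0(s)+hR(s)],\qquad
 F_M(h)=\lim_N\frac1{MN}\E\log\int_{[-1,1]^N}e^{MN[\mathcal{E}_0+hR]}\,ds.
\end{equation}
The second limit exists by the Parisi formula below. To compare the two, move
each coordinate of a maximizer by at most $1/M$ in the direction of the
origin. This sweeps out a box of volume $M^{-N}$, on which
$\mathcal{E}_0+hR$ drops by at most $(\|W\|+|h|)/M+v(1/M)$. Together with
Gaussian concentration, this shows that the first limit exists in probability
and that $F_M\to F$. Both limits are locally uniform in $h$, because all the
functions are $1$-Lipschitz. The function $F$ is even and convex.

\subsection{Parisi formula}

Fix $q\in[0,1]$, $\ell\in\mathbb{R}$ and a probability measure $\mu$ on
$[0,q]$. Put $\gamma(t)=M\mu([0,t])$, and let $\Phi$ solve
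\begin{equation}
 \Phi_t+\tfrac12\bigl(\Phi_{xx}+\gamma\Phi_x^2\bigr)=0,\qquad
 \Phi(q,x)=\frac1M\log\int_{-1}^1e^{M[xs+\ell s^2-v(s)]}\,ds.
 \label{eq:pde}
\end{equation}
Panchenko proved the Parisi formula for an arbitrary single-site measure of
bounded support \cite{Panchenko}. In our case it reads
\begin{equation}
 F_M(h)=\sup_{0\le q\le1}P(q,h),\qquad
 P(q,h)=\inf_{\ell,\mu}\Bigl[\Phi(0,h)-\ell q-\frac12\int_0^qt\gamma(t)\,dt\Bigr].
 \label{eq:parisi}
\end{equation}
Letting $\ell\to\mp\infty$ shows that $P(0,h)=P(1,h)=-\infty$. For $\ell<0$
we have $\Phi(q,x)\le x^2/(4|\ell|)+M^{-1}\log2$. Taking $\mu=\delta_q$ and
optimizing over $\ell$ gives
\begin{equation}
 P(q,h)\le\sqrt{q(h^2+q)}+M^{-1}\log2.
 \label{eq:smallq}
\end{equation}
Suppose that $0\le h\le H$ and $F(h)\ge F_*>0$. By (\ref{eq:smallq}) there is
$q_*=q_*(F_*,H)>0$ such that, for large $M$, the supremum in
(\ref{eq:parisi}) may be restricted to
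\begin{equation}
 q\ge q_*+1/M.
 \label{eq:qstar}
\end{equation}

We use the standard calculus for (\ref{eq:pde}) \cite{AC,JT}, which needs
only that the derivatives of the terminal function are bounded. The function
$u=\Phi_x$ has bounded continuous $x$-derivatives of all orders, and
\begin{equation}
 u_t+\tfrac12u_{xx}+\gamma uu_x=0,\qquad |u|\le1.
 \label{eq:burgers}
\end{equation}
The solution is continuous in $(\ell,\mu)$. Its variations are given by the
Feynman--Kac formula for the diffusion
\begin{equation}
 dX_t=\gamma(t)u(t,X_t)\,dt+dB_t,\qquad X_0=h.
\end{equation}
Let $\pi_x$ be the law on $(-1,1)$ with density proportional to
$e^{M[xs+\ell s^2-v(s)]}$, and let $S$ be drawn from $\pi_{X_q}$. Define
$\Gamma(t)=\E\,u(t,X_t)^2$. By It\^o's formula $u(t,X_t)$ is a martingale, and
\begin{equation}
 \Gamma'=\E u_x^2,\qquad \frac{d}{dt}\E u_x=-\gamma\Gamma',
 \label{eq:ito1}
\end{equation}
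where the functions are evaluated at $(t,X_t)$. On an interval where $\gamma$
equals a constant $m$, two further differentiations give
\begin{equation}
 \Gamma''=\E[u_{xx}^2-2mu_x^3],\qquad
 \Gamma'''=\E[u_{xxx}^2-12mu_xu_{xx}^2+6m^2u_x^4].
 \label{eq:ito2}
\end{equation}

The next lemma collects what we need about minimizers. Part (a) is a form of
the GHS inequality of Ellis, Monroe and Newman \cite{EMN}. Part (b) consists
of the usual optimality conditions \cite{AC,JT}.

\begin{lemma}
\label{lem:min}
Let $0<q<1$ and $h>0$. The infimum in (\ref{eq:parisi}) is attained, and
every minimizer has the following properties.

(a) $u(t,\cdot)$ is odd, increasing, and concave on $[0,\infty)$.

(b) $\E S^2=q$ and $\supp\mu\subset(0,q)$. At every $t\in\supp\mu$ we have
$\Gamma(t)=t$ and $\Gamma'(t)\le1$.

(c) $\int_0^q\gamma\le1$. Hence $\gamma(t)\le1/(q-t)$,
$\max\supp\mu\ge q-1/M$, and $|X_t-X_0-B_t|\le1$.

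(d) $u(0,h)\le h$.
\end{lemma}

\begin{pf}
Since $\Phi(0,h)\ge\E\Phi(q,h+B_q)$ and $v$ is finite on $(-1,1)$, the
functional tends to $+\infty$ as $|\ell|\to\infty$, uniformly in $\mu$. So a
minimizer exists by compactness.

(a) Oddness follows from symmetry. Also
$u_x(q,x)=M\,\mathrm{Var}(\pi_x)>0$, and positivity of $u_x$ is preserved by
(\ref{eq:burgers}). For concavity, let $x\ge0$, and let $\pi_x$ have density
$p$ and mean $\bar s\ge0$. Since $v''$ is nondecreasing in $|s|$, the function
$\log p(\bar s+y)-\log p(\bar s-y)$ is concave on $0\le y<1-\bar s$. It
vanishes at $y=0$. Thus $D(y)=p(\bar s+y)-p(\bar s-y)$ is nonnegative up to
some $y_0$ and nonpositive afterwards. Since $\int_0^\infty yD=0$, the third
central moment equals $\int_0^\infty y(y^2-y_0^2)D\le0$. Hence
$u_{xx}(q,x)\le0$.

Now differentiate (\ref{eq:burgers}) twice and use $u_{xx}(t,0)=0$. For $x>0$
and $t<t'$ we obtain
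\begin{equation}
 u_{xx}(t,x)=\E\Bigl[u_{xx}(t',X_{t'})\,e^{3\int_t^{t'}\gamma u_x}\,;\
 X>0\text{ on }[t,t']\Bigm|X_t=x\Bigr].
 \label{eq:fk}
\end{equation}
Taking $t'=q$ proves (a).

(b) Variation of $\ell$ gives
\begin{equation}
 q=\E S^2=\Gamma(q)+M^{-1}\E u_x(q,X_q).
 \label{eq:ell}
\end{equation}
The derivative of the functional toward another measure $\tilde\mu$ is
$\frac M2\int K\,d(\tilde\mu-\mu)$, where $K(r)=\int_r^q(\Gamma(t)-t)\,dt$.
So every point of $\supp\mu$ minimizes $K$ on $[0,q]$. We have
$K'(0)=-u(0,h)^2<0$, and $K'(q)>0$ by (\ref{eq:ell}). The minima are
therefore interior, and $K'=0$, $K''\ge0$ there.

(c) Let $q_0=\min\supp\mu$. By (\ref{eq:ito1}), (\ref{eq:ell}) and (b),
\[
 \E u_x(q_0,X_{q_0})=\int_{q_0}^q\gamma\Gamma'+M(q-\Gamma(q))
 =M\int(q-r)\,\mu(dr)=\int_0^q\gamma .
\]
The left side is at most $\Gamma'(q_0)^{1/2}\le1$.

(d) The variable $X=X_{q_0}$ has law $N(h,q_0)$. Put $T=\tanh(hX/q_0)$. Every
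bounded odd $f$ satisfies $\E f(X)=\E[f(X)T]$. In particular
$\E T^2=\E T\le h^2/q_0$, because $\tanh$ is odd and $1$-Lipschitz. Hence
$u(0,h)^2=(\E[u(q_0,X)T])^2\le\Gamma(q_0)\E T^2\le h^2$.
\end{pf}

\subsection{An inequality for concave functions}

Suppose that $\supp\mu$ has a gap. By Lemma~\ref{lem:min}(b), $\Gamma'$ has
average $1$ over the gap and is at most $1$ at both ends. The following
inequality shows that this cannot happen for a gap that begins at the origin.
We write $Dx$ for the standard Gaussian measure.

\begin{lemma}
\label{lem:key}
Let $w\not\equiv0$ be odd, bounded, absolutely continuous, nondecreasing, and
concave on $[0,\infty)$. Let $\av{\cdot}$ be the average under the
probability measure $\nu\propto\exp(\int_0^xw)\,Dx$. Then
\begin{equation}
 \av{w^2}<\max\bigl\{\av{w'^2},\ \av{xw}^2\bigr\}.
\end{equation}
\end{lemma}

\begin{pf}
Put $a=\av{xw}>0$ and $p=\av{w^2}^{1/2}>0$. Suppose that $\av{w'^2}\le p^2$
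and $a\le p$. Integration by parts gives $\av{f'}=\av{(x-w)f}$. With
$f=x,\ w,\ xw^2,\ w^3$ this reads
\begin{gather}
 \av{x^2}=1+a,\qquad \av{w'}=a-p^2, \label{eq:st1}\\
 \av{x^2w^2}-\av{xw^3}=p^2+2\av{xww'},\qquad
 3\av{w^2w'}=\av{xw^3}-\av{w^4}. \label{eq:st2}
\end{gather}
In particular $p^2\le a\le p$, so $p\le1$.

As functions of $|x|$, both $w'$ and $w/x$ are nonincreasing, while $xw$ and
$w^2$ are nondecreasing. Apply Chebyshev's association inequality to $w'$ and
$xw$ under $\nu$, and to $w/x$ and $w^2$ under $x^2\nu/(1+a)$. This gives
\[
 \av{xww'}\le a(a-p^2),\qquad (1+a)\av{xw^3}\le a\av{x^2w^2}.
\]
With the first identity in (\ref{eq:st2}) and $a^2\le p^2$, we obtain
\begin{equation}
 \av{xw^3}\le a\bigl[p^2+2a(a-p^2)\bigr]\le ap^2(3-2a).
 \label{eq:m3}
\end{equation}

Let $G=(d\nu/Dx)^{1/2}$, and take norms and inner products in $L^2(Dx)$. We
have $2G'=wG$ and $2G''=(w'+w^2/2)G\ge0$. Thus
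\[
 \|G\|=1,\qquad \|2G'\|^2=p^2,\qquad (G,2G'')=a-p^2/2.
\]
By (\ref{eq:st2}), (\ref{eq:m3}) and $\av{w^4}\ge p^4$,
\begin{equation}
 \|2G''\|^2=\av{w'^2}+\frac{\av{xw^3}}3-\frac{\av{w^4}}{12}\le p^2(1+2\eta),
 \qquad \eta:=\frac a2-\frac{a^2}3-\frac{p^2}{24}.
\end{equation}

We now expand in Hermite polynomials. Since $G$ is even, its Gaussian
variance is at most $\|G'\|^2/2=p^2/8$. Since $G'$ is odd,
$\|G''\|^2\ge3\|G'\|^2-2(G'',1)^2$. Therefore $(2G'',1)^2\ge p^2(1-\eta)$,
and the Gaussian variance of $2G''$ is at most $3\eta p^2$. In particular
$\eta\ge0$. Write $(G,2G'')$ as the product of the means plus the covariance.
Dividing by $p$ and using $a\le p$, we find
\begin{equation}
 1-\frac p2\ \ge\ \sqrt{(1-p^2/8)(1-\eta)}-p\sqrt{3\eta/8}.
 \label{eq:angle}
\end{equation}

The function $a/2-a^2/3$ increases up to $a=3/4$, where it takes its maximum
$3/16$. If $p\le3/4$, then $\eta\le p/2-3p^2/8\le1/6$. If $p>3/4$, then
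$\eta\le3/16-3/128<1/6$. In both cases $\sqrt{3\eta/8}\le1/4$, so
(\ref{eq:angle}) gives
\[
 (1-p^2/8)(1-\eta)\le(1-p/4)^2.
\]
For $p\le3/4$, the left side is at least $1-p/2+p^2/4$, which exceeds the
right side. For $3/4<p\le1$, the left side is at least $35/48$ and the right
side is at most $169/256<35/48$. This is a contradiction.
\end{pf}

\subsection{Weak field analysis}

\begin{proposition}
\label{prop:field}
For every $q_*>0$ there are $c,C,h_0,\delta_0>0$, depending only on $q_*$,
with the following property. If (\ref{eq:qstar}) holds, $q<1$ and
$0<h\le h_0$, then every minimizer in (\ref{eq:parisi}) satisfies
\begin{equation}
 ch^{7/3}\le h-u(0,h)\le Ch^{7/3}.
\end{equation}
Moreover, $q_0=\min\supp\mu$ satisfies
$ch^{2/3}\le q_0\le Ch^{2/3}<\delta_0$, and $\supp\mu\supset[q_0,\delta_0]$.
\end{proposition}

\begin{pf}
All constants, including those implied by $\asymp$, depend only on $q_*$. By
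Lemma~\ref{lem:min}(c), $\gamma\le4/q_*$ on $[0,3q_*/4]$. For
$t<t'\le3q_*/4$, Duhamel's formula for (\ref{eq:burgers}) gives
\[
 \|u_x(t)\|_\infty\le(t'-t)^{-1/2}
 +C\int_t^{t'}(r-t)^{-1/2}\|u_x(r)\|_\infty\,dr .
\]
The singular Gronwall inequality then bounds $u_x$ away from $t'$. The
equation for each higher derivative is linear in that derivative, so we can
repeat the argument on slightly shorter intervals. Hence
\begin{equation}
 |\partial_x^ku|\le C_k\quad\text{on }[0,q_*/2]\times\mathbb{R}.
 \label{eq:smooth}
\end{equation}
By (\ref{eq:burgers}), these derivatives are also uniformly Lipschitz in $t$
there.

{\it Step 1. For every $\delta\in(0,q_*/4]$ there is
$\zeta(\delta)\in(0,\delta)$ such that $\supp\mu$ meets
$(\zeta(\delta),\delta]$ whenever $h\le\zeta(\delta)$.}

Suppose not. Then there is a sequence of models and minimizers with
$h_n\le\zeta_n\to0$ and no support in $(\zeta_n,\delta]$. Let $b_n>\delta$ be
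the first support point after $\zeta_n$. It exists by Lemma~\ref{lem:min}(c).
On $[\zeta_n,b_n)$, the function $\gamma$ equals a constant $m_n\le4/q_*$.
Put $\varphi_n=\Phi(b_n,\cdot)-\Phi(b_n,0)$, which is $1$-Lipschitz. Along a
subsequence, $b_n\to b>0$, $m_n\to m$, and $\varphi_n\to\varphi$ locally
uniformly.

By the Cole--Hopf transformation, the density of $X_{b_n}$ given
$X_{\zeta_n}=y$ is proportional to
\begin{equation}
 \exp\Bigl[m_n\varphi_n(x)-\frac{(x-y)^2}{2(b_n-\zeta_n)}\Bigr].
 \label{eq:doob}
\end{equation}
These densities are uniformly bounded, and $X_{\zeta_n}\to0$ in probability.
So the density of $X_{b_n}$ converges locally uniformly to
$\rho\propto\exp[m\varphi-x^2/(2b)]$. Since $\Gamma'(b_n)\le1$, the functions
$\varphi_n'$ are bounded in $H^1_{\rm loc}$. They converge locally uniformly
to $f=\varphi'$. This function is odd, bounded, absolutely continuous,
nondecreasing, and concave on $[0,\infty)$. By Lemma~\ref{lem:min}(b) and
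lower semicontinuity,
\begin{equation}
 \int f^2\rho=b,\qquad\int f'^2\rho\le1.
 \label{eq:right}
\end{equation}

If $m=0$, then (\ref{eq:right}) forces equality in the Gaussian Poincar\'e
inequality. So $f$ is linear. This is impossible, since $f$ is bounded and
nonzero.

If $m>0$, then for large $n$ there is a support point $a_n\le\zeta_n$. The
value $u(\zeta_n,y)$ is the mean of $\varphi_n'$ under (\ref{eq:doob}).
Differentiating at $y=0$ gives
\[
 u_x(\zeta_n,0)\to\chi:=\frac1b\int xf\rho .
\]
By (\ref{eq:smooth}), $\chi^2=\lim\Gamma'(a_n)\le1$. Now put
$w(x)=m\sqrt b\,f(\sqrt b\,x)$. In the notation of Lemma~\ref{lem:key},
\[
 \av{w^2}=m^2b^2,\qquad\av{w'^2}\le m^2b^2,\qquad
 \av{xw}^2=m^2b^2\chi^2\le m^2b^2 .
\]
This contradicts that lemma.

{\it Step 2. If $h\le\zeta(q_*/4)$, then}
\begin{equation}
 cx\le-u_{xx}(t,x)\le Cx\qquad(0\le t\le q_*/4,\ \ 0\le x\le1).
 \label{eq:hopf}
\end{equation}

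The upper bound follows from (\ref{eq:smooth}). For the lower bound, let
$t'=q_*/2$. Since $\Gamma$ is nondecreasing, Step 1 gives
$\Gamma(t')\ge\zeta(q_*/4)$. By concavity, $|u(t',x)|\le u_x(t',0)|x|$. Hence
$u_x(t',0)\ge2c_1$ for a constant $c_1>0$. Concavity and $|u|\le1$ also give
$u_x(t',1/c_1)\le c_1$. So $-u_{xx}(t',\cdot)\ge c_1^2$ at some point of
$[0,1/c_1]$. By (\ref{eq:smooth}), $-u_{xx}(t',\cdot)\ge c$ on an interval
$U\subset[c,C]$ of length $c$.

By (\ref{eq:fk}), it suffices to show that the diffusion started at $(t,x)$
stays positive and ends in $U$ with probability at least $cx$. During the
first half of $[t,t']$, the driving Brownian motion started at $x$ stays
positive and ends in $[1,2]$ with probability at least $cx$. The drift is
nonnegative on the positive axis and has integral at most $1$. On this event,
$X$ therefore stays positive and ends in $[1,3]$. During the second half, it
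stays positive and ends in $U$ with probability at least $c$, by Girsanov's
theorem for a bounded drift.

{\it Step 3. The support has no gap near the origin.}

We use the third derivative of $\Gamma$, a device familiar from the Ising
case \cite{AC,Zhou,Lopatto}. By (\ref{eq:hopf}), $u_{xxx}(t,0)\le-c$. Also
$\E X_t^2\le C(h^2+t)$. By (\ref{eq:ito2}) and (\ref{eq:smooth}), we can fix
a small $\delta$ such that, for small $h$, $\Gamma'''>0$ on every subinterval
of $[0,\delta]$ where $\gamma$ is constant.

Suppose that $a<b\le\delta$ are consecutive support points. Then $\Gamma'$ is
strictly convex on $[a,b]$ and at most $1$ at both ends. This contradicts
$\Gamma(b)-\Gamma(a)=b-a$.

Put $\delta_0=\zeta(\delta)$. Apply Step 1 to $\delta$ and to $\delta_0$. For
small $h$, there is a support point $t_1\in(\delta_0,\delta]$, and
$q_0\le\delta_0$. Hence $[q_0,t_1]\subset\supp\mu$. On this interval
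$\Gamma(t)=t$, and so
\begin{equation}
 \Gamma(q_0)=q_0,\qquad\Gamma'(q_0)=1.
 \label{eq:marginal}
\end{equation}

{\it Step 4. The exponents.}

On $[0,q_0)$ we have $\gamma=0$ and $X_t=h+B_t$. Thus
$\Gamma''(t)=\E u_{xx}^2\asymp h^2+t$ by (\ref{eq:smooth}) and
(\ref{eq:hopf}). Taylor's formula and (\ref{eq:marginal}) give
\[
 u(0,h)^2=\int_0^{q_0}t\,\Gamma''\,dt\asymp q_0^2(h^2+q_0),\qquad
 1-u_x(0,h)^2=\int_0^{q_0}\Gamma''\,dt\asymp q_0(h^2+q_0).
\]
By (\ref{eq:hopf}) and $u_x(0,1)\ge0$, we have $u_x(0,0)\ge c$. Hence
$u(0,h)\asymp h$. The first relation now gives $q_0\asymp h^{2/3}$ for small
$h$, and the second gives $1-u_x(0,h)\asymp h^{4/3}$. Finally,
$u(0,h)=hu_x(0,h)+O(h^3)$ by (\ref{eq:hopf}).
\end{pf}

\subsection{From analog outputs to pixel values}

The function $F$ controls the analog overlap $R$. The next proposition
transfers this control to $M_o$.

\begin{proposition}
\label{prop:sign}
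Let $\mathcal{I}\subset[0,H]$ be a compact interval on which $F\ge F_*>0$.
Let $h_N\in\mathcal{I}$ and $s=s^N$ be random, with
$\mathcal{E}_0(s)+h_NR(s)\ge F(h_N)-o(1)$. Then
\begin{equation}
 ch_N-o(1)\le M_o(s)\le Ch_N+o(1),
\end{equation}
where $c,C>0$ depend only on $F_*$ and $H$.
\end{proposition}

\begin{pf}
Let $f$ be nondecreasing, equal to $\sgn$ outside
$[-\varepsilon,\varepsilon]$, and Lipschitz with constant $L=2/\varepsilon$.
Replace $v$ by $v-\theta f$, and mark the perturbed objects by a superscript
$\theta$. The near-optimality of $s$ gives
\begin{equation}
 \frac\theta N\sum_if(s_i)\le F^\theta(h_N)-F(h_N)+o(1).
 \label{eq:pert}
\end{equation}
Formula (\ref{eq:parisi}) holds for the perturbed model, and
(\ref{eq:smallq}) changes by at most $|\theta|$. For small $|\theta|$ we may
thus keep the restriction (\ref{eq:qstar}), with a smaller $q_*$ if
necessary. For $h>0$, we bound $P^\theta(q,h)$ from above by inserting a
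minimizer $(\ell,\mu)$ of the unperturbed problem.

Let $A(x)=\E_xf(S)$, where the unperturbed diffusion is started at $x$. This
function is nondecreasing. We claim that
\begin{equation}
 P^\theta(q,h)-P(q,h)\le\Phi^\theta(0,h)-\Phi(0,h)\le\theta A(h+L\theta).
 \label{eq:shift}
\end{equation}
Let $\theta\ge0$. Since $Ls-f(s)$ is nondecreasing, $\pi_x^\theta$ is
stochastically smaller than $\pi_{x+L\theta}$. The comparison principle for
(\ref{eq:burgers}) gives $u^\theta(t,x)\le u(t,x+L\theta)$. So
$X^\theta+L\theta$ stays below the unperturbed diffusion started at
$h+L\theta$. Therefore
$\partial_\theta\Phi^\theta(0,h)=\E f(S^\theta)\le A(h+L\theta)$. For
$\theta\le0$ these inequalities are reversed. Integration in $\theta$ proves
(\ref{eq:shift}) in both cases.

Next we compare $A(x)$ with $\E_x\sgn(X_q)$. If $\ell<0$, the convexity of
$v$ and the Brascamp--Lieb inequality give $u_x(q,\cdot)\le1/(2|\ell|)$. Then
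(\ref{eq:ell}) gives $q_*\le(H+2)^2/(4\ell^2)+1/(2|\ell|)$. So $\ell\ge-C_0$
in all cases.

Fix $x_0>0$, and take $\varepsilon<1/3$ so small that
$6C_0\varepsilon+v'(3\varepsilon)\le x_0/2$. For $x\ge x_0$, the exponent
$xs+\ell s^2-v(s)$ has slope at least $x_0/2$ on $[0,3\varepsilon]$. A shift
by $2\varepsilon$ shows that
$\pi_x([0,\varepsilon])\le e^{-M\varepsilon x_0}$. Reflection gives the same
bound for $[-\varepsilon,0]$ and for $[-1,-\varepsilon]$. The drift of $X$
points away from the origin, so $|X|$ dominates a reflected Brownian motion.
Thus $\Prob_x(|X_q|<x_0)\le Cx_0$, and
\[
 |A(x)-\E_x\sgn(X_q)|\le Cx_0+6e^{-M\varepsilon x_0}.
\]

By symmetry, $\E_x\sgn(X_q)$ is odd in $x$. For $x>0$ it equals the
probability that $X$ never hits zero. This is at least the probability that
$x+B$ stays positive on $[0,1]$. It is at most the probability that
$x+B_t+2t/q_*$ stays positive on $[0,q_*/2]$. So it lies between $cx$ and
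$Cx$ for $0\le x\le H+1$.

Insert these bounds in (\ref{eq:shift}), take the supremum over $q$, and let
$M\to\infty$. For small $\theta>0$ we obtain
\[
 F^\theta(h)-F(h)\le\theta\,[Ch+C(L\theta+x_0)],\qquad
 F^{-\theta}(h)-F(h)\le-\theta\,[ch-C(L\theta+x_0)].
\]
These bounds extend to $h=0$ by continuity. Use the first in (\ref{eq:pert})
with $f\ge\sgn$, and the second with $f\le\sgn$. Then let $\theta\to0$, and
finally $x_0\to0$.
\end{pf}

\section{Results}
\label{sec:results}

We begin with an elementary observation:
\begin{equation}
 \beta\Lambda(\lambda)>1\quad\Longrightarrow\quad
 \max\mathcal{E}\ge c-o(1)\ \text{ for some }c>0.
 \label{eq:trial}
\end{equation}
To see this, normalize the top eigenvector to length $\sqrt N$. It is a
combination of $\xi$ and a uniformly random vector orthogonal to $\xi$.
Truncating its entries at a large constant therefore changes it by an
arbitrarily small fraction of its length. Multiply the truncated vector by a
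small constant and use (\ref{eq:v}). In particular, $F(0)>0$ when
$\beta>1/2$. For $\beta\le1/2$, (\ref{eq:v}) gives $F(0)=0$.

\subsection{Without signal}

\begin{theorem}
\label{thm:F}
Let $g$ be an output function with gain $\beta>1/2$. There are $c,C>0$,
depending only on a positive lower bound for $F(0)$, such that
\begin{equation}
 \frac{h^2}2-C|h|^{10/3}\le F(h)-F(0)\le\frac{h^2}2-c|h|^{10/3}
 \qquad(|h|\le1).
 \label{eq:F}
\end{equation}
\end{theorem}

\begin{pf}
Fix $q<1$ satisfying (\ref{eq:qstar}). The function $P(q,\cdot)$ is
Lipschitz. At each $h>0$, the functional with a fixed minimizer touches it
from above. So $\partial_hP(q,h)=u(0,h)$ for almost every $h$. Integrate this
identity, using Proposition~\ref{prop:field} for $h\le h_0$, and
$0\le u(0,h)\le h$ for $h_0<h\le1$. This gives (\ref{eq:F}) for
$P(q,\cdot)$, with constants independent of $q$ and $M$. Since
$F(h)\ge F(0)>0$, the restriction (\ref{eq:qstar}) is allowed for all
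$h\in[0,1]$. Take the supremum over $q$ and let $M\to\infty$.
\end{pf}

Thus the susceptibility of the analog spin glass is exactly $1$, whatever the
gain and the output function in this class. The first correction has the
Parisi--Toulouse exponent.

\subsection{Restoration ability near the threshold}

\begin{theorem}
\label{thm:exp}
Let $g_0$ be an output function with gain above $1/2$. There are $c,C>0$,
depending only on $g_0$, with the following property. For every output
function $g$ with $g\ge g_0$ on $(0,\infty)$, every $\lambda\in[0,2]$, and
every approximate ground state $s$, both $|R(s)|$ and $|M_o(s)|$ lie between
\begin{equation}
 c(\lambda-1)_+^{3/4}-o(1)\qquad\text{and}\qquad C(\lambda-1)_+^{3/4}+o(1).
\end{equation}
\end{theorem}

\begin{pf}
Increasing $g$ decreases $v$. So $F(0)$ is bounded below in terms of $g_0$,
and the constants of Theorem~\ref{thm:F} are uniform. Replacing $s$ by $-s$
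if necessary, assume that $r=R(s)\ge0$.

By (\ref{eq:split}), $\max\mathcal{E}\ge F(0)-o(1)$. If $\lambda>1$, the
inequality $\lambda R^2/2\ge hR-h^2/(2\lambda)$ and (\ref{eq:F}) give
\[
 \max\mathcal{E}\ge F(0)+\frac{\lambda-1}{2\lambda}h^2-Ch^{10/3}-o(1)
 \qquad(0\le h\le1).
\]
Take $h$ to be a small multiple of $(\lambda-1)^{3/4}$. For all
$\lambda\in[0,2]$ we obtain
\begin{equation}
 \max\mathcal{E}\ge F(0)+c(\lambda-1)_+^{5/2}-o(1).
 \label{eq:gain}
\end{equation}
In the other direction, $\mathcal{E}_0(s)+r^2\le F(r)+o(1)$, because the
convergence to $F$ is uniform on $[0,1]$. By (\ref{eq:split}) and
(\ref{eq:F}),
\[
 \mathcal{E}(s)\le F(0)+\frac{\lambda-1}2r^2-cr^{10/3}+o(1).
\]
Comparing this with (\ref{eq:gain}), we find
\[
 \frac{\lambda-1}2r^2\ge cr^{10/3}+c(\lambda-1)_+^{5/2}-o(1).
\]
The first term on the right gives the upper bound on $r$. The second gives
the lower bound.

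Put $h_N=\lambda r$. For every $s'$ we have
$h_NR(s')\le\lambda R(s')^2/2+\lambda r^2/2$. Hence, uniformly in $s'$,
\begin{equation}
 \mathcal{E}_0(s')+h_NR(s')\le\max\mathcal{E}+\frac\lambda2r^2+o(1)
 \le\mathcal{E}_0(s)+h_NR(s)+o(1).
 \label{eq:transfer}
\end{equation}
So Proposition~\ref{prop:sign} applies with $\mathcal{I}=[0,2]$, and gives
the bounds on $M_o$.
\end{pf}

Since the constants are uniform, Theorem~\ref{thm:exp} covers the NMFE at its
Bayesian gain $\beta=\lambda$ as $\lambda\downarrow1$. It also covers the MAP
inference. For comparison, the signs of the top eigenvector satisfy
$|M_o|\to\Prob(|Z|<\sqrt{\lambda^2-1})$, where $Z$ is standard normal. This
is of order $(\lambda-1)^{1/2}$, which is also the Bayesian order \cite{DAM}.
The ratio of the analog overlap to the best attainable one therefore tends to
zero at the threshold.

\subsection{Phase diagram}

\begin{theorem}
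\label{thm:phase}
Let $g$ be an output function with gain $\beta\in(0,\infty]$, and let
$\lambda\ge0$.

(i) If $\beta\Lambda(\lambda)<1$, then $s=0$ is the only ground state, with
probability tending to one.

(ii) If $\beta\Lambda(\lambda)>1$ and $\lambda\le1$, then every approximate
ground state has $R=o(1)$ and $M_o=o(1)$.

(iii) If $\beta\Lambda(\lambda)>1$ and $\lambda>1$, then there is $c>0$ such
that every approximate ground state has $|R|\ge c-o(1)$ and
$|M_o|\ge c-o(1)$.

In particular, for $\beta>1/2$ the ground state is correlated with the image
if and only if $\lambda>1$.
\end{theorem}

\begin{pf}
Part (i) follows from (\ref{eq:v}). In part (ii) we have $\beta>1/2$, so
Theorem~\ref{thm:exp} applies.

In part (iii) we first show that $\max\mathcal{E}\ge F(0)+c-o(1)$. For
$\beta\le1/2$ this is (\ref{eq:trial}), since $F(0)=0$. For $\beta>1/2$ it
follows from (\ref{eq:gain}), because the signal term in (\ref{eq:split})
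increases with $\lambda$. On the other hand,
$\mathcal{E}(s)\le F(0)+\lambda R(s)^2/2+o(1)$. So there is $r_*>0$ such that
$|R(s)|\ge r_*$ with probability tending to one.

A small constant trial vector shows that $F(\lambda r_*)>0$. By
(\ref{eq:transfer}), we can apply Proposition~\ref{prop:sign} with
$\mathcal{I}=[\lambda r_*,\lambda]$. This bounds $|M_o|$ from below.
\end{pf}

We can now compare with the replica symmetric equations of \cite{SWO},
without the prior and raw code terms. A solution with no overlap and $q>0$ has
$q=\int Dx\,\hat F^2$, where $\hat F$ is the output of a unit in the cavity
field $\sqrt q\,x$. It becomes unstable to the signal at
\[
 \lambda=\sqrt q\Big/\int Dx\,x\hat F .
\]
This value exceeds $1$ by the Cauchy--Schwarz inequality, since $\hat F$ is
bounded. For the MAP inference it is $\sqrt{\pi/2}$.
Theorem~\ref{thm:phase} shows that the true threshold is smaller.
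Proposition~\ref{prop:field} gives the reason: the support of the Parisi
measure contains an interval, whose length stays bounded below as
$M\to\infty$ and $h\downarrow0$.

\subsection{Ising model at finite temperature}

The same analysis applies to Ising spins at a temperature $T<1$. In that case
$M=1/T$, $q=1$, the multiplier $\ell$ is absent, and $u(1,x)=\tanh(Mx)$. This
terminal function is concave on $[0,\infty)$, and (\ref{eq:ell}) holds
identically. Condition (\ref{eq:qstar}) holds with $q_*=1-T$. The proofs of
Lemma~\ref{lem:min} and Proposition~\ref{prop:field} use nothing else about
the single-site measure. Hence (\ref{eq:F}) also holds for
$\lim_N(T/N)\E\log Z$ in the Sherrington--Kirkpatrick model at every $T<1$,
with constants depending on $T$.

\section{Discussion}

We have determined when the ground state of the analog model restores an image
from an infinite range parity check code alone. At every gain above $1/2$,
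the naive mean field approximation has the same threshold as the exact
Bayesian inference. Its overlap, however, grows with the exponent $3/4$
instead of $1/2$. Neither fact depends on how the output function approaches
$\pm1$, as long as it is concave on the positive axis. In this regime, that
answers the question on the output function raised in \cite{SWO}.

Several problems remain. We have not treated a raw code of fixed weight, a
non-flat prior, or the curve $\beta\Lambda(\lambda)=1$. The upper bound in
Theorem~\ref{thm:exp} does not cover a gain tuned toward $1/2$ as
$\lambda\downarrow1$. We do not know whether the threshold can move for an
output function that is not concave. Finally, our theorems describe all
states whose energy per unit is asymptotically optimal. They do not show that
the synchronous iteration of the NMFE reaches such a state.

\end{document}
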